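# The Critical Step Size in the Stochastic Approximation of the Factors of a Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Monnez (2008) estimates the factors of a generalized canonical correlation analysis by a Krasulina-type process and proves its convergence, on a certain event, for steps $a_n=a/n^\alpha$ with $\alpha>2/3$. We determine how far this result extends when the leading eigenvalues are simple and the starting point has a density. Almost sure convergence holds for all laws with a moment of order $s\ge4$ if and only if $\alpha\ge 2/s$ and $\alpha>1/3$. If $\alpha\le1/3$ and the moment of order $2/\alpha$ is finite, the directions still converge, and the logarithm of the length of each estimate, divided by $\sum_{k\le n}a_k^3$, tends to an explicit constant. The first estimate then tends to infinity whenever the data have a density. In a Gaussian example, the second tends to zero.

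**Key Words and Phrases:** Stochastic approximation, Canonical correlation analysis, Krasulina process, Step size

**AMS Subject Classifications. Primary:** 62L20; **Secondary:** 62H20.

## 1 Introduction

The general factors of a generalized canonical correlation analysis (gCCA; Carroll, 1968) are the eigenvectors of a matrix $B$ whose blocks are regression parameters. Monnez (2008) estimates $B$ by a stochastic gradient process $(B_n)$ and feeds $B_n$, with the same steps $a_n$, into a process of the type of Krasulina (1970). His Theorem 4 assumes fourth moments, and $a_n=a/n^\alpha$ with either $2/3<\alpha<1$, or $\alpha=1$ and $a$ large enough. It gives convergence on an event defined by Bouamaine and Monnez (1998). The exponent $2/3$ comes from their condition $\sum a_n\|B_n-B\|<\infty$.

We find the exact range of exponents. With fourth moments it is $1/2\le\alpha\le1$, with sixth moments it is $1/3<\alpha\le1$, and no further moment enlarges it. If the starting point has a density, neither an exceptional event nor a condition on $a$ is needed. The main result, Theorem 5, applies to any non-increasing steps with $a_n\to0$ and $\sum a_n=\infty$ for which the regressions converge. It shows that the lengths of the estimates are governed by $\sum a_n^3$ and gives their exact rate of explosion or collapse. The bound $1/3$ concerns these lengths and disappears if the estimates are renormalized. The bound $2/s$ concerns the directions and does not.

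Later work on streaming canonical analysis, such as Monnez and Skiredj (2021) and Bhatia et al. (2018), treats Oja-type processes, and we know of no earlier result below $2/3$ for the present process. For stochastic approximation with a unique stable root, Nguyen et al. (2026) prove convergence when the noise has a moment of order $\nu$ and $\sum a_n^\nu<\infty$, so that every $\alpha\in(0,1]$ is admissible for light tails. Here the limits form whole lines, and we show that this conclusion fails even for Gaussian data.

We define the process in Section 2, and study the regressions in Section 3, the directions in Section 4 and the lengths in Section 5. Section 6 gives the exact range. Throughout, $A'$ is the transpose of $A$ and *a.s.* stands for almost surely. In pathwise estimates, constants may depend on the path.

## 2 Definition of the process

Let $(Z_n)$ be an i.i.d. sample of $Z=(Z^1,\dots,Z^q)\in\mathbb R^p$, with $q\ge2$ and $Z^i\in\mathbb R^{m_i}$. Let $C$ be the covariance matrix of $Z$, let $C^i$ be that of $Z^i$, and put

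$$G=\operatorname{diag}(C^1,\dots,C^q),\qquad B=G^{-1}C .$$

The matrix $B$ is self-adjoint for the inner product defined by $G$. Denote $\lambda_1\ge\dots\ge\lambda_p>0$ its eigenvalues and $e_1,\dots,e_p$ a corresponding $G$-orthonormal basis of eigenvectors. The $l^{th}$ general factor is a multiple of $e_l$.

Put $Z^i_{1n}=((Z_n^i)',1)'$. For $i\ne j$, the parameter $B_1^{ij}$ of the affine regression of $Z^j$ on $Z^i$ is estimated, from a non-random initial value, by

$$B^{ij}_{1,n+1}=B^{ij}_{1n}-a_n\big(Z^i_{1n}(Z^i_{1n})'B^{ij}_{1n}-Z^i_{1n}(Z_n^j)'\big).$$

The matrix $B_n$ has identity diagonal blocks, and its block $(i,j)$ consists of the first $m_i$ rows of $B_{1n}^{ij}$.

Let $M_n$ be the block diagonal matrix of the empirical covariance matrices of the $q$ sets at time $n$, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. We take $M_n=I$ for $n=0$ and whenever this matrix is singular, which happens finitely often under H1 below. The process $X_n=(X_n^1,\dots,X_n^r)$ is defined by

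$$Y^l_{n+1}=X_n^l+a_n\big(B_n-F_n(X_n^l)I\big)X_n^l,\qquad F_n(x)=\frac{\langle B_nx,x\rangle_{n-1}}{\|x\|^2_{n-1}},$$

$$X_{n+1}=\operatorname{orth}_{M_n}(Y_{n+1}).$$

Here orth is Gram–Schmidt orthogonalization without normalization: $Y=\operatorname{orth}(Y)R$ with $R$ upper triangular with unit diagonal. We put $x_n^l=X_n^l/\|X_n^l\|_{n-1}$.

*Throughout, $X_1$ is independent of the sample and has a density on $\mathbb R^{p\times r}$.* Denote $\mathcal T_n$ the $\sigma$-field generated by $X_1,Z_1,\dots,Z_{n-1}$. Both $X_n$ and $Y_{n+1}$ are $\mathcal T_n$-measurable.

The regression error $D_n=(B_{1n}^{ij}-B_1^{ij})_{i\neq j}$ belongs to a Euclidean space $\mathcal D$, with the Hilbert–Schmidt inner product. It satisfies

$$D_{n+1}=D_n-a_nH_nD_n+a_n\xi_n,\tag{1}$$

$$(H_nD)^{ij}=Z^i_{1n}(Z^i_{1n})'D^{ij},\qquad \xi_n^{ij}=Z^i_{1n}\big(Z_n^j-(B_1^{ij})'Z^i_{1n}\big)' .$$

The pairs $(H_n,\xi_n)$ are i.i.d. and $E[\xi_n]=0$. The operator $H=E[H_n]$ is symmetric positive definite; let $\mu$ be its smallest eigenvalue. We have $B_n-B=\pi(D_n)$, where the linear map $\pi$ deletes the last row of each $D^{ij}$ and places the result in block $(i,j)$.

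We use the following assumptions.

(H1) *$C$ is positive definite and $E\|Z\|^4<\infty$.*

(H2) *The eigenvalues $\lambda_1,\dots,\lambda_r$ are simple.*

(H3) *$(a_n)$ is non-random, positive and non-increasing, $a_n\to0$ and $\sum a_n=\infty$.*

(H4) *$D_n\to0$ a.s.*

## 3 Convergence of the regression processes

Put $b_n=\|H_n\|+\|\xi_n\|$. By (1), $\|D_{n+1}-D_n\|\le a_nb_n(1+\|D_n\|)$. Hence, for $m\le n$,

$$\|D_n-D_m\|\le\Big(\exp\Big(\sum_{k=m}^{n-1}a_kb_k\Big)-1\Big)(1+\|D_m\|).\tag{2}$$

**Theorem 1** *Assume H1, H3. Then H4 holds in each of the following cases:*

*(a) $\sum a_n^2<\infty$;*

*(b) $a_n=a/n^\alpha$, $a>0$, $0<\alpha\le1/2$ and $E\|Z\|^{2/\alpha}<\infty$.*

**Proof.** Case (a) is Theorem 3 of Monnez (2008). For (b) we group the steps into blocks, as in Kushner and Clark (1978). Fix $h>0$ and put

$$n_1=1,\qquad \ell_i=\lceil h/a_{n_i}\rceil,\qquad n_{i+1}=n_i+\ell_i,\qquad I_i=[n_i,n_{i+1}).$$

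With $\nu=1/\alpha$, the number of indices $i$ such that $\ell_i\le x$ is $O(x^{\nu-1})$.

Baum and Katz (1965) proved that, if $S_k$ is a sum of $k$ centered i.i.d. variables with a moment of order $\nu>1$, then for each $\epsilon>0$

$$\sum_n n^{\nu-2}p_n<\infty,\qquad p_n=P\Big(\sup_{k\ge n}|S_k|/k>\epsilon\Big).$$

As $p_n$ is non-increasing, $\sum_ip_{\ell_i}\le c\sum_j2^{j(\nu-1)}p_{2^j}<\infty$. By the Borel–Cantelli lemma, the averages of $H_n$, $\xi_n$ and $b_n$ over $I_i$ converge a.s. to their expectations. Moreover $a_n/a_{n_i}\to1$ uniformly on $I_i$. Therefore

$$\sum_{I_i}a_nH_n\to hH,\qquad\sum_{I_i}a_n\xi_n\to0,\qquad\sum_{I_i}a_nb_n\to hE[b_1].$$

Sum (1) over $I_i$, replace $D_n$ by $D_{n_i}$ on the right, and bound the difference by (2). For $h$ small and $i$ large,

$$\|D_{n_{i+1}}\|\le(1-\mu h)\|D_{n_i}\|+ch^2(1+\|D_{n_i}\|),$$

with $c$ independent of $h$. Thus $\limsup\|D_{n_i}\|=O(h)$, and $\limsup\|D_n\|=O(h)$ by (2). Let $h$ tend to 0 along a sequence. ■

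Remark that Theorem 2.1 of Nguyen et al. (2026) also gives H4 when $E\|Z\|^{2\nu}<\infty$ and $\sum a_n^\nu<\infty$ for some $\nu>1$. Case (b) is the endpoint which this leaves out.

## 4 Convergence of the directions

### 4.1 Null sets

The first steps may be large and the $B_n$ are not symmetric, so we first check that a step cannot send a set of positive measure into a null set. Fix an inner product on $\mathbb R^p$ and a real matrix $K$, and put

$$\psi(x)=x+Kx-\frac{\langle Kx,x\rangle}{\langle x,x\rangle}x .$$

For a $(p,r)$ matrix $Y=XR$ of rank $r$, with $X=\operatorname{orth}(Y)$, define $\Theta(Y)=(\psi(X^1),\dots,\psi(X^r))R$.

**Lemma 2** *The inverse image under $\Theta$ of a Lebesgue null set is null.*

**Proof.** The map $\Theta$ is rational. It suffices to find one point where its Jacobian is non-zero, since $\Theta$ is then a local diffeomorphism outside a null set.

Choose an orthonormal basis $(\varepsilon_i)$ in which $K$ has real Schur form, with the diagonal blocks ordered by increasing real part of their eigenvalues. After a rotation, each block of order 2 is $\begin{pmatrix}t&b\\c&t\end{pmatrix}$ with $bc<0$. Then $K_{11}\le\dots\le K_{pp}$.

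Column $l$ of $\Theta(Y)$ depends only on $Y^1,\dots,Y^l$. If $Y^i=\varepsilon_i$ for $i<l$ and $Y^l=y$, this column equals $\sum_{i<l}y_i\psi(\varepsilon_i)+\psi(\sum_{i\ge l}y_i\varepsilon_i)$. Its derivative with respect to $y$ at $\varepsilon_l$ is

$$I+K-\operatorname{diag}(K_{11},\dots,K_{l-1,l-1},K_{ll},\dots,K_{ll})-\sum_{i>l}(K_{il}+K_{li})\varepsilon_l\varepsilon_i' .$$

This matrix is block upper triangular, with diagonal entries at least 1. In a block of order 2, the product of the off-diagonal entries is $bc$ or $-c^2$, hence negative. The determinant is thus positive for each $l$, and so is the Jacobian of $\Theta$ at $(\varepsilon_1,\dots,\varepsilon_r)$. ■

### 4.2 Convergence

**Theorem 3** *Assume H1–H4. Then a.s. the process is defined for all $n$ and, for $l=1,\dots,r$, $x_n^l$ converges to $e_l$ or to $-e_l$.*

**Proof.** Fix a sample path with $B_n\to B$ and $M_n\to G$. By Fubini's theorem, it suffices to prove the conclusion for Lebesgue almost every $X_1$. We work in the basis $(e_k)$, where $G=I$ and $B=\Lambda=\operatorname{diag}(\lambda_k)$.

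Let $\Theta_n$ be the map of Lemma 2 for $K=a_nB_n$ and the inner product $M_{n-1}$. Put $\tilde Y_2=Y_2$ and $\tilde Y_{n+1}=\Theta_n(\tilde Y_n)$. Then $X_n=\operatorname{orth}_{M_{n-1}}(\tilde Y_n)$ for $n\ge2$. By Lemma 2, applied column by column for the first step, the map $X_1\mapsto\tilde Y_n$ pulls null sets back to null sets. In particular, for almost every $X_1$, all the $\tilde Y_n$ have rank $r$.

As $x^l_{n+1}-x_n^l\to0$, it suffices to prove that the line $\mathbb Rx_n^l$ tends to $\mathbb Re_l$. We use induction on $l$, and suppose that the first $l-1$ lines converge as stated. If $l=p$, orthogonality concludes. Let $l<p$ and $\gamma=\lambda_l-\lambda_{l+1}$, and put

$$V_n=\operatorname{span}(X_n^1,\dots,X_n^{l-1}),\qquad E_l=\operatorname{span}(e_l,\dots,e_p).$$

For large $n$, let $P_n$ be the projection onto $E_l$ along $V_n$, and $J_n$ the projection along $V_n$ onto its $M_{n-1}$-orthogonal complement. Then $y_n=P_n\tilde Y_n^l$ satisfies $X_n^l=J_ny_n$, and $y_{n+1}$ is a positive multiple of $\Psi_n(y_n)$, where

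$$\Psi_n(y)=P_{n+1}J_ny+\frac{a_n}{1-a_nF_n(J_ny)}P_{n+1}B_nJ_ny,\qquad y\in E_l .$$

The maps $\Psi_n$ are homogeneous of degree 1 and depend on $X_1$ only through its first $l-1$ columns.

The space $V_{n+1}$ is spanned by the vectors $x_n^i+a_n(B_n-F_n(x_n^i)I)x_n^i=x_n^i+o(a_n)$, $i<l$. Hence $P_{n+1}-P_n=o(a_n)$. Also $P_nJ_n$ is the identity on $E_l$, and $F_n(y)$ and $\|y\|\,\|\nabla F_n(y)\|$ are uniformly bounded. It follows that

$$\Psi_n(y)=y+a_n\Lambda y+a_nh_n(y),\qquad h_n(0)=0,\qquad\epsilon_n:=\operatorname{Lip}(h_n)\to0 .$$

Let $N$ be such that, for all $n\ge N$, these objects are defined, $a_n\sup|F_n|\le1/2$ and $\epsilon_n\le\gamma/8$. We now use the cone argument of stable manifold theory. For $d\in E_l$, let $d^+$ be the modulus of its coordinate on $e_l$ and $d^-$ the norm of the remainder. Let $(d_n)_{n\ge N}$ be an orbit of $(\Psi_n)$ or the difference of two orbits. If $d_n^-\le d_n^+$, then

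$$d_{n+1}^+\ge\big(1+a_n(\lambda_l-\gamma/4)\big)d_n^+,\qquad d_{n+1}^-\le(1+a_n\lambda_{l+1})d_n^-+2a_n\epsilon_nd_n^+\le d_{n+1}^+ .\tag{3}$$

If $d_n^->d_n^+$, then

$$d_{n+1}^-\le\big(1+a_n(\lambda_{l+1}+\gamma/4)\big)d_n^- .\tag{4}$$

By (3), a non-zero orbit which enters the cone $\{d^-\le d^+\}$ stays there. The ratio $\varrho_n=d_n^-/d_n^+$ then satisfies $\varrho_{n+1}\le(1-a_n\gamma/2)\varrho_n+2a_n\epsilon_n$ for large $n$, so it tends to 0 and $\mathbb Rx_n^l\to\mathbb Re_l$.

By (4), an orbit which never enters the cone has norm $O\big(\prod_k(1+a_k(\lambda_{l+1}+\gamma/4))\big)$. Two distinct such orbits cannot start on one line parallel to $e_l$, because by (3) their difference would grow strictly faster.

Thus, among the values of $\tilde Y_N$ for which this choice of $N$ is valid, those for which convergence fails form a null set: it has at most one point on each line obtained by moving the $l^{th}$ column along $e_l$. Pull these sets back to $X_1$ and take their union over $N$. ■

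## 5 Behaviour of the lengths

### 5.1 Definition of the constants

For $k\neq l$, define $f_{kl}\in\mathcal D$ by $\langle f_{kl},D\rangle=e_k'G\pi(D)e_l$. Let $\Sigma$ be the covariance operator of $\xi_1$, and $S$ the solution of $HS+SH=\Sigma$. For $l\le r$ and $k>l$, put $\gamma_{kl}=\lambda_l-\lambda_k>0$ and

$$\sigma_{kl}=\big\langle f_{kl},H(H+\gamma_{kl}I)^{-1}Sf_{kl}\big\rangle,\qquad\tau_{kl}=\big\langle f_{lk},H(H+\gamma_{kl}I)^{-1}Sf_{kl}\big\rangle .$$

For $j\le r$, define

$$\kappa_j=\frac12\sum_{k>j}\sigma_{kj}-\sum_{l<j}\Big(\frac12\sigma_{jl}+\tau_{jl}\Big).$$

These constants depend only on the law of $Z$. Finally, put $t_n=\sum_{k\le n}a_k^3$.

### 5.2 Principle of the study of the lengths

The increment $Y^l_{n+1}-X_n^l$ is orthogonal to $X_n^l$, so lengths change only at second order, by $a_n^2$ times a quadratic form in the errors. We show that this form is of order $a_n$ on average. We assume H1–H4 and work in the basis $(e_k)$, where $\delta_n=B_n-\Lambda$ has entries $\langle f_{kl},D_n\rangle$ off the diagonal.

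Call *flag* of a matrix the sequence of the spans of its first $j$ columns, $j=1,\dots,r$. By Theorem 3, for large $n$ we can write $(x_n^1,\dots,x_n^r)=L_nR_n$. Here $R_n$ is upper triangular with bounded inverse, and $L_n$ is a $(p,r)$ matrix with ones on the diagonal, zeros above it and entries $u_n^{kl}\to0$ below it. Put $u_n=0$ if this factorization does not exist, and $W_n=(D_n,u_n)$.

Dividing $Y_{n+1}^l$ by $\|X_n^l\|_{n-1}(1-a_nF_n(X_n^l))$ shows that $L_{n+1}$ has the same flag as a matrix $(I+a_nB_n)L_n+O(a_n^2)$. Let $T_n$ be the upper triangular matrix such that $B_nL_n-L_nT_n$ vanishes on and above the diagonal. Multiplying on the right by $I-a_nT_n$ gives

$$L_{n+1}=L_n+a_n(B_nL_n-L_nT_n)+O(a_n^2).$$

As $T_n=\operatorname{diag}(\lambda_1,\dots,\lambda_r)+O(\|W_n\|)$, we obtain

$$u_{n+1}^{kl}=u_n^{kl}+a_nw_{kl}(W_n)+O(a_n\|W_n\|^2+a_n^2),$$

where, for $l\le r$ and $k>l$, we define the linear forms

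$$w_{kl}(D,u)=\langle f_{kl},D\rangle-\gamma_{kl}u^{kl},\qquad w_{lk}(D,u)=\langle f_{lk},D\rangle-\gamma_{kl}u^{kl}.$$

Together with (1), this reads

$$W_{n+1}=W_n+a_n(-AW_n+\eta_n+\rho_n),\qquad\|\rho_n\|=O(\|W_n\|^2+a_n),\tag{5}$$

with $A(D,u)=\big(HD,(-w_{kl}(D,u))_{k>l}\big)$ and $\eta_n=(\xi_n-(H_n-H)D_n,0)$.

The operator $A$ is block triangular with positive eigenvalues. Hence the equation $A\Gamma+\Gamma A'=\operatorname{diag}(\Sigma,0)$ has a unique solution $\Gamma$. The next lemma is a quadratic strong law in the spirit of Pelletier (1998), with the weights needed here.

**Lemma 4** *Assume H1–H4. If $\sum a_n^3<\infty$, then $\sum a_n^2\|W_n\|^2<\infty$ a.s. Otherwise $t_n^{-1}\sum_{k\le n}a_k^2W_kW_k'\to\Gamma$ a.s.*

**Proof.** Put $\Phi_n=\sum_{k\le n}a_k^2W_kW_k'$ and $\phi_n=\operatorname{Trace}\Phi_n$. Write $\tilde o(v_n)$ for a quantity bounded, for every $\epsilon>0$, by $\epsilon v_n+c_\epsilon$ with $c_\epsilon$ a.s. finite.

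Since $(W_k)$ is bounded and $(a_k)$ is monotone, Abel summation shows that

$$\sum_{k\le n}a_k(W_{k+1}W_{k+1}'-W_kW_k')$$

is bounded. Expand this sum by (5). It equals $-A\Phi_n-\Phi_nA'$ plus the following three terms.

1. The martingale $\sum a_k^2(\eta_kW_k'+W_k\eta_k')$. Its increasing process is $O(\phi_n)$, so it is $\tilde o(\phi_n)$ by the strong law for martingales.

2. The sum $\sum a_k^2(\rho_kW_k'+W_k\rho_k')$. It is $\tilde o(\phi_n+t_n)$, because $W_k\to0$.

3. The sum $\sum a_k^3\chi_k\chi_k'$, where $\chi_k=-AW_k+\eta_k+\rho_k=(\xi_k,0)+o(1+b_k)$. Apply the strong law to $\xi_k\xi_k'$ and $b_k^2$, then Abel summation with the non-increasing weights $a_k^3$. This shows that the sum equals $t_n\operatorname{diag}(\Sigma,0)+\tilde o(t_n)$.

The map $\Phi\mapsto A\Phi+\Phi A'$ is invertible, so $\Phi_n=t_n\Gamma+\tilde o(\phi_n+t_n)$. Taking traces gives $\phi_n=O(t_n)$, and both assertions follow. ■

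Let $W=(D,u)$ be a centered vector with covariance $\Gamma$. The blocks of the equation defining $\Gamma$ give

$$E[DD']=S,\qquad E[Du^{kl}]=(H+\gamma_{kl}I)^{-1}Sf_{kl},\qquad E[u^{kl}w_{kl}(W)]=0 .$$

Hence $E[Dw_{kl}(W)]=H(H+\gamma_{kl}I)^{-1}Sf_{kl}$, and

$$E[w_{kl}(W)^2]=\sigma_{kl},\qquad E[w_{kl}(W)w_{lk}(W)]=\tau_{kl}.\tag{6}$$

### 5.3 Convergence and divergence of the process

**Theorem 5** *Assume H1–H4 and let $j\le r$.*

*(a) If $\sum a_n^3<\infty$, then $X_n^j$ converges a.s. to a non-zero multiple of $e_j$.*

*(b) If $\sum a_n^3=\infty$, then*

$$\frac{\log\|X_n^j\|}{a_1^3+\dots+a_n^3}\longrightarrow\kappa_j\quad a.s.$$

**Proof.** Put $v_n^j=\sum_{l\le j}\log\|X_n^l\|_{n-1}^2$, and let $Y$ consist of the first $j$ columns of $Y_{n+1}$. Orthogonalization preserves Gram determinants, so $v_{n+1}^j-v_n^j=m_n+d_n$, where

$$m_n=\log\det(Y'M_nY)-\log\det(Y'M_{n-1}Y),\qquad d_n=\log\det(Y'M_{n-1}Y)-v_n^j .$$

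*The change of metric.* By the Marcinkiewicz–Zygmund strong law, $g_n=M_{n-1}-G$ and $\bar Z_n-E[Z]$ are a.s. $O(n^{-1/3})$. Let $\zeta_n$ be the block diagonal matrix with blocks $(Z_n^i-E[Z^i])(Z_n^i-E[Z^i])'$. The updating formula for empirical covariances gives

$$M_n-M_{n-1}=\frac{\zeta_n-G}{n}+O\big(n^{-4/3}(1+\|Z_n\|^2)\big).$$

The remainder is a.s. summable, and so is $\|M_n-M_{n-1}\|^2$. Now

$$m_n=\operatorname{Trace}\big(\Pi_n(M_n-M_{n-1})\big)+O(\|M_n-M_{n-1}\|^2),\qquad\Pi_n=Y(Y'M_{n-1}Y)^{-1}Y' .$$

The sequence $(\Pi_n)$ is a.s. bounded and $\Pi_n$ is $\mathcal T_n$-measurable. Thus $\sum\operatorname{Trace}(\Pi_n(\zeta_n-G))/n$ is a martingale with a.s. finite increasing process. Therefore $\sum m_n$ converges a.s.

*The Krasulina step.* Extend $L_n$ and $u_n$ to $(p,p)$ matrices, with $L_n=I+u_n$ and the last $p-r$ columns of $u_n$ equal to zero. Let $\Omega_n$ be the $M_{n-1}$-orthonormalization of $L_n$. Its first $r$ columns are the $\pm x_n^l$. The signs do not affect what follows, so we take them positive.

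Put $\beta=\Omega_n^{-1}B_n\Omega_n$. Since $\Omega_n=I+u_n-u_n'+O(\|u_n\|^2+\|g_n\|)$, we have, for $l\le r$ and $k>l$,

$$\beta_{kl}=w_{kl}(W_n)+O(\|W_n\|^2+\|g_n\|),\qquad\beta_{lk}=w_{lk}(W_n)+O(\|W_n\|^2+\|g_n\|).\tag{7}$$

In the basis $\Omega_n$, the vector $Y_{n+1}^l/\|X_n^l\|_{n-1}$ has coordinate 1 in position $l$ and $a_n\beta_{kl}$ in position $k\ne l$. Let $N_1$ be the first $j$ rows and $N_2$ the other rows of $(\beta_{kl}1_{k\neq l})_{k\le p,\,l\le j}$. As $\operatorname{Trace}N_1=0$,

$$\begin{aligned}d_n&=\log\det\big((I+a_nN_1)'(I+a_nN_1)+a_n^2N_2'N_2\big)\\&=a_n^2\Big(\sum_{l\le j<k}\beta_{kl}^2-2\sum_{l<k\le j}\beta_{kl}\beta_{lk}\Big)+O\big(a_n^3(\|N_1\|+\|N_2\|)^3\big).\end{aligned}$$

Define the quadratic form $Q_j=\sum_{l\le j<k}w_{kl}^2-2\sum_{l<k\le j}w_{kl}w_{lk}$. By (7),

$$d_n=a_n^2\big(Q_j(W_n)+o(\|W_n\|^2)+O(\|W_n\|\,\|g_n\|+\|g_n\|^2)\big).$$

For every $\epsilon>0$ we have $a_n^2\|g_n\|^2\le\epsilon a_n^3+c_\epsilon\|g_n\|^6$, and $\sum\|g_n\|^6<\infty$. Hence $\sum_{k\le n}a_k^2\|g_k\|^2=\tilde o(t_n)$.

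*Conclusion.* In case (a), Lemma 4 gives $\sum|d_n|<\infty$. Every $v_n^j$ then has a finite limit, and so has $\log\|X_n^j\|_{n-1}=(v_n^j-v_n^{j-1})/2$, where $v_n^0=0$. Theorem 3 concludes.

In case (b), Lemma 4, the Cauchy–Schwarz inequality and (6) give

$$\frac{v_n^j}{t_n}\longrightarrow\sum_{l\le j<k}\sigma_{kl}-2\sum_{l<k\le j}\tau_{kl}.$$

Subtract the same relation for $j-1$ and divide by 2. ■

The first constant is positive except for degenerate laws.

**Proposition 6** *Assume H1, H2, and that no non-zero quadratic form in $Z-E[Z]$ vanishes a.s., as is the case when $Z$ has a density. Then $\kappa_1>0$. Consequently, under H3 and H4, $X_n^1$ converges a.s. if $\sum a_n^3<\infty$, and $\|X_n^1\|\to\infty$ a.s. otherwise.*

**Proof.** Put $W(t)=e^{-tA}(\xi_1,0)$. Then $\Gamma=\int_0^\infty E[W(t)W(t)']\,dt$, so by (6)

$$\sigma_{k1}=\int_0^\infty E[w_{k1}(W(t))^2]\,dt\ge0 .$$

Suppose $\kappa_1=0$. Then a.s. $w_{k1}(W(t))=0$ for all $k>1$ and $t\ge0$. This quantity is the derivative of the coordinate $u^{k1}(t)$, which starts from 0. Hence $u^{k1}(t)=0$ and $\langle f_{k1},e^{-tH}\xi_1\rangle=0$ for all $t$. Integrating gives $\langle f_{k1},H^{-1}\xi_1\rangle=0$.

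Return to the original coordinates, and put $z=Z_1-E[Z]$ and $\zeta(z)=\operatorname{diag}(z^i(z^i)')$. Block inversion of $E[Z^i_{1n}(Z^i_{1n})']$ gives

$$\pi(H^{-1}\xi_1)=G^{-1}\big(zz'-\zeta(z)B\big).\tag{8}$$

Thus the quadratic forms $e_k'(zz'-\lambda_1\zeta(z))e_1$, $k>1$, vanish a.s., hence identically. In other words, $G^{-1}(zz'-\lambda_1\zeta(z))e_1$ is a multiple of $e_1$ for every $z\in\mathbb R^p$.

Now $\lambda_1>1$, because $\operatorname{Trace}B=p$ and $\lambda_1$ is simple. The diagonal blocks of $B$ are identities, so $e_1$ has at least two non-zero blocks. Choose $z$ carried by one block, with $z'e_1\ne0$. The vector above is then $(1-\lambda_1)(z'e_1)G^{-1}z$, which is non-zero and carried by one block. This is a contradiction. ■

### 5.4 An example of explosion and collapse

Let $x,y,w$ be standard normal variables, with $(x,y)$ Gaussian of correlation $1/2$ and $w$ independent of $(x,y)$. Take $Z^1=(x,w)$, $Z^2=y$ and $r=2$. Then $G=I$, $H=I$, $(\lambda_1,\lambda_2,\lambda_3)=(3/2,1,1/2)$, and

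$$e_1=(1,0,1)'/\sqrt2,\qquad e_2=(0,1,0)',\qquad e_3=(1,0,-1)'/\sqrt2 .$$

By (8), the variables $\Xi_{kl}=\langle f_{kl},\xi_1\rangle$ are

$$\Xi_{21}=\frac{w(y-x/2)}{\sqrt2},\qquad\Xi_{12}=-\Xi_{32}=\frac{wy}{\sqrt2},\qquad\Xi_{31}=\frac{y^2-x^2}{4}.$$

Since $H=I$, we have $\sigma_{kl}=E[\Xi_{kl}^2]/(2+2\gamma_{kl})$ and $\tau_{kl}=E[\Xi_{kl}\Xi_{lk}]/(2+2\gamma_{kl})$. This gives $\sigma_{21}=\tau_{21}=1/8$, $\sigma_{31}=3/64$ and $\sigma_{32}=1/6$, so that

$$\kappa_1=\frac{11}{128},\qquad\kappa_2=-\frac5{48}.$$

For $a_n=n^{-1/3}$, Theorems 1 and 5 yield

$$\|X_n^1\|=n^{11/128+o(1)},\qquad\|X_n^2\|=n^{-5/48+o(1)}\qquad a.s.$$

For $a_n=a/n^\alpha$ with $\alpha<1/3$, the explosion of $X_n^1$ and the collapse of $X_n^2$ are exponential in $n^{1-3\alpha}$.

## 6 The exact range of exponents

It remains to show that the moment of order $2/\alpha$ is needed for the factors themselves, and not only for the regressions.

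**Theorem 7** *Let $a_n=a/n^\alpha$ with $a>0$ and $0<\alpha<1/2$. There is a law on $\mathbb R^2$, with $q=2$, which satisfies H1, H2 and has all moments of order less than $2/\alpha$, for which the line $\mathbb RX_n^1$ a.s. does not converge to $\mathbb Re_1$.*

**Proof.** Let $\varepsilon$ be a symmetric sign and $U$ an independent variable with $P(U>t)=t^{-2/\alpha}$ for $t\ge1$. Let $Z$ be $(\varepsilon,\varepsilon)$, $(\varepsilon U,0)$ or $(0,\varepsilon U)$, with probabilities $1/2$, $1/4$, $1/4$. Both regressions have intercept 0 and slope $b=2/(2+E[U^2])\in(0,1)$, and $e_1$ is a multiple of $(1,1)'$.

By (1) and H1,

$$E\|D_{n+1}\|^2\le(1-2\mu a_n+ca_n^2)E\|D_n\|^2+ca_n^2,$$

so $E\|D_n\|^2=O(a_n)$. Choose $h>0$ with $4(e^{2hE[b_1]}-1)\le b/5$. Put $I_n=\{n+1,\dots,n+\lceil h/a_n\rceil\}$ and

$$\mathcal A_n=\{Z_n^2=0,\ 1\le a_n(Z_n^1)^2\le2\},$$

$$\mathcal E_n=\{\|D_n\|>a_n^{1/4}\}\cup\Big\{\sum_{k\in I_n}a_kb_k>2hE[b_1]\Big\}.$$

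The $\mathcal A_n$ are independent, and $nP(\mathcal A_n)$ is a positive constant for large $n$. The event $\mathcal E_n$ is independent of $\mathcal A_n$, and $P(\mathcal E_n)=O(a_n^{1/2})$ by Chebyshev's inequality. By the two Borel–Cantelli lemmas, $\mathcal A_n\setminus\mathcal E_n$ occurs a.s. for infinitely many $n$.

Along these indices, $D_n\to0$ and $a_nZ_n^1\to0$. The intercepts at time $n+1$ thus tend to 0, and the slopes satisfy

$$B_{n+1}^{12}=b\big(1-a_n(Z_n^1)^2\big)+o(1)\in[-b,0]+o(1),\qquad B_{n+1}^{21}=b+o(1).$$

In particular $\|D_{n+1}\|\le3$ eventually. By (2) and the choice of $h$, for large such $n$ and all $k\in I_n$, the matrix $B_k$ is bounded, $B_k^{12}\le b/4$ and $B_k^{21}\ge3b/4$.

Let $\varrho_k$ be the ratio of the second coordinate of $X_k^1$ to the first, and suppose that $\varrho_k\to1$. For large such $n$ and $k\in I_n$,

$$\varrho_{k+1}-\varrho_k=\frac{a_k\,(B_k^{21}-B_k^{12}\varrho_k^2)}{1+a_k\big(1+B_k^{12}\varrho_k-F_k(X_k^1)\big)}\ge\frac{b}{3}\,a_k .$$

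So $\varrho_k$ increases by at least $bh/3+o(1)$ over infinitely many of the intervals $I_n$. This contradicts its convergence. ■

**Corollary 8** *Let $s\ge4$ and $a_n=a/n^\alpha$, with $a>0$ and $0<\alpha\le1$. The following are equivalent:*

*(i) for every $Z$ and $r$ satisfying H1, H2 and $E\|Z\|^s<\infty$, each $X_n^l$, $l\le r$, converges a.s. to a non-zero eigenvector of $B$ associated with $\lambda_l$;*

*(ii) $\alpha\ge2/s$ and $\alpha>1/3$.*

*If $X_n^l$ is replaced in (i) by the normalized vector $x_n^l$, the necessary and sufficient condition is $\alpha\ge2/s$.*

**Proof.** If $\alpha\ge2/s$, Theorem 1 gives H4. The $x_n^l$ then converge by Theorem 3, and the $X_n^l$ converge by Theorem 5 if moreover $\alpha>1/3$. If $\alpha\le1/3$, the example of Section 5.4 contradicts (i). If $\alpha<2/s$, the law of Theorem 7 contradicts (i) and its normalized version. ■
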